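\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exmp}{Example}

\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\DL}{\textit{DL-Lite}}
\newcommand{\DLF}{\ensuremath{\textit{DL-Lite}^{\mathcal F}}}
\newcommand{\DLH}{\ensuremath{\textit{DL-Lite}^{\mathcal H}}}
\newcommand{\DLHF}{\ensuremath{\textit{DL-Lite}^{\mathcal{HF}}}}
\newcommand{\DLA}{\ensuremath{\textit{DL-Lite}_{\mathcal A}}}
\newcommand{\Omc}{\mathcal O}
\newcommand{\Amc}{\mathcal A}
\newcommand{\Umc}{\mathcal U}
\newcommand{\OF}{\mathcal O_{\mathsf F}}
\newcommand{\OA}{\mathcal O_{\mathsf A}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\pth}{\mathsf{path}}
\newcommand{\dt}[1]{\langle #1\rangle}

\title{Lower Bounds for Learning \ELI{} Queries with Equivalence Queries\\
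under DL-Lite Ontologies with Functional Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact learning of \ELI{} queries (ELIQs) under ontologies in
\DLF, taken to include disjointness constraints and \ELI{} concepts on the
right-hand side of concept inclusions. Funk, Jung, and Lutz gave a polynomial
time learner for a fragment of this logic and showed that membership queries
alone cannot handle the full logic. We prove that no efficient learner exists
even when equivalence queries are added. There is a single \DLF{} ontology
under which ELIQs can be evaluated in polynomial time, but are not polynomial
query learnable, even with arbitrary conjunctive queries as hypotheses. If
there are pseudorandom functions with polynomial size formulas, then the same
ontology rules out polynomial time learning with any efficiently evaluable
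hypothesis language. For a fixed \DLA{} ontology, we rule out efficient
learners whose hypotheses are of size polynomial in the target.
\end{abstract}

\section{Introduction}

In Angluin's framework of exact learning \cite{Ang88}, a learner identifies a
target query by questioning an oracle. With a \emph{membership query}, it asks
whether a given individual is an answer on a given ABox. With an
\emph{equivalence query}, it proposes a hypothesis and is told that the
hypothesis is right or is shown a counterexample. When queries are evaluated
under an ontology, the cost of learning depends on the ontology language.

Funk, Jung, and Lutz \cite{FJL22a} study this dependence for \ELI{} queries
(ELIQs) and the \DL{} family. They show that ELIQs have polynomial size
frontiers, that is, complete sets of least general generalizations, under
\DLH{} ontologies and under those \DLF{} ontologies in which no right-hand
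side of a concept inclusion contains $\exists R.C$ with $R^-$ functional. In
both cases they obtain a polynomial time learner that needs only membership
queries and a seed query contained in the target. They also show that without
the restriction on \DLF, frontiers can be infinite and membership queries do
not suffice.

One might expect equivalence queries to make the restriction unnecessary, since
they overcome similar obstacles elsewhere. Conjunctive queries (CQs) lack
finite frontiers, but are polynomial time learnable with membership and
equivalence queries \cite{tCDK13,tCD21}. Conjunction in the ontology makes
frontiers exponential \cite{FJL22a}, but ELIQs remain polynomial time learnable
under a restricted form of $\DLF_{\mathsf{horn}}$ when counterexamples are
available \cite{FJL22b}. The aim of this paper is to show that functional roles
are different.

Our main result concerns one fixed ontology $\OF$ in \DLF{} as defined in
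\cite{FJL22a}. ELIQs can be evaluated under $\OF$ in polynomial time in
combined complexity. Nevertheless, every learner can be forced to ask
membership and equivalence queries of total size $2^n$, on targets of size
$O(n^2)$ and with counterexamples of $O(n^2)$ assertions
(Theorem~\ref{thm:main}). The bound is unconditional, and the learner may use
unlimited computation and arbitrary CQs as hypotheses. Richer hypotheses do not
help a polynomial time learner either, provided that they can be evaluated in
polynomial time and that pseudorandom functions with polynomial size formulas
exist (Theorem~\ref{thm:crypto}).

The reason is that under $\OF$, an ELIQ can express disjunctions in a way that
the learner cannot inspect. It descends along a secret word into the anonymous
part of the universal model, branches there, and climbs back to test the data.
Functionality prevents the learner from diverting the way back. Unless its ABox
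spells out the whole secret word, the learner observes only the value of a
monotone Boolean formula.

We also address the proposal in \cite{FJL22a} to combine role inclusions with
functionality under two restrictions: the one above, and that functional roles
have no proper subroles. The second restriction alone admits all of \DLA{}
\cite{Pog08}. We give a fixed \DLA{} ontology without disjointness constraints
under which no learner with polynomial size hypotheses is efficient, even with
equivalence queries (Theorem~\ref{thm:dla}). The first restriction alone admits
ontologies with exponential frontiers (Theorem~\ref{thm:sub}).

The appendix contains the proofs that are not given in the main text.

\smallskip

{\bf Related Work.} The closest earlier result is that $\mathcal{EL}$ concepts
are not polynomial query learnable under \ELI{} ontologies with membership
queries and CQ hypotheses \cite[Theorem~3]{FJL21}. Its proof uses ontologies
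that grow with the target, in a logic in which reasoning is
\textsc{ExpTime}-complete. From it we take the ideas of hiding a word in a
generated binary tree, of markers that make all candidates true, and of
positive counterexamples that exclude very few candidates. With a fixed \DL{}
ontology, the Boolean reasoning that this requires has to be done by the query.
The negative results on functional roles in \cite{FJL22a,JRWZ23} concern
frontiers, split-partners, and learning with membership queries only; see also
the thesis \cite{Funk25}. We know of no earlier superpolynomial lower bound for
learning ELIQs under \DLF{} or \DLA{} ontologies with both kinds of queries.

Queries that descend along an inverse functional role, take a detour, and climb
back are used in \cite{FJL22a} to obtain infinite frontiers. They are the
starting point of our construction. Encoding Boolean choices by the ways in
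which a query folds into the anonymous part is familiar from hardness proofs
for query evaluation \cite{KKZ11,BKK17}. The use of pseudorandom functions
against learning follows \cite{Val84,Kha93}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Ontologies and ABoxes.}
We follow \cite{FJL22a}. A \emph{role} is a role name $r$ or its inverse $r^-$.
\emph{\ELI{} concepts} are built from $\top$ and concept names using $\sqcap$
and $\exists R.C$. We abbreviate $\exists R.\top$ by $\exists R$. The
\emph{basic} concepts are $\top$, the concept names, and the concepts
$\exists R$. A \DLHF{} ontology consists of finitely many concept inclusions
(CIs) $B\sqsubseteq C$ with $B$ basic and $C$ an \ELI{} concept, role
inclusions (RIs) $R\sqsubseteq S$, disjointness constraints between basic
concepts or between roles, and functionality assertions $\func(R)$. In \DLF{}
there are no RIs, and in \DLH{} no functionality assertions. An ABox $\Amc$ is
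a finite set of assertions $A(a)$, $\top(a)$, and $r(a,b)$, and $\ind(\Amc)$ is
its set of individuals. The semantics is the usual one, with unique names.

\paragraph{Queries.}
All CQs have one answer variable $x_0$. An \emph{ELIQ} is an \ELI{} concept
viewed as a CQ. It is \emph{satisfiable} if it is non-empty in some model of
the ontology $\Omc$. A \emph{data example} is a pair $E=(\Amc,a)$ with
$a\in\ind(\Amc)$. When $\Omc$ is understood, $E\models q$ means that $a$ is an
answer to $q$ in all models of $\Amc$ and $\Omc$. We write
$q\subseteq_\Omc q'$ if $E\models q$ implies $E\models q'$ for all $E$. If in
addition $q'\not\subseteq_\Omc q$, then $q'$ \emph{generalizes} $q$. A
\emph{frontier} of $q$ is a set of ELIQs that generalize $q$ such that every
ELIQ $q'$ that generalizes $q$ satisfies $p\subseteq_\Omc q'$ for some member
$p$.

\paragraph{Universal Models.}
Assume that no RI in $\Omc$ has a functional role or its inverse on the
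right-hand side, and that $\Amc$ satisfies the functionality assertions, as it
is unsatisfiable otherwise. To \emph{realize} a concept $C$ at an element $x$,
add $A(x)$ for each top-level conjunct $A$ of $C$. For each top-level conjunct
$\exists R.C'$, realize $C'$ at the $R$-successor of $x$ if $\func(R)\in\Omc$
and $x$ has one, and at a \emph{fresh} $R$-successor otherwise. We then call
$x$ the \emph{parent} of the fresh element. Starting from $\Amc$, fairly
realize $C$ once at every element of $B$, for every CI $B\sqsubseteq C$, and
close under the RIs. The limit is denoted $\Umc_\Amc$. Its fresh elements form
trees below the individuals. The following properties are standard.
\begin{itemize}
\item $\Amc$ is satisfiable iff $\Umc_\Amc$ violates no disjointness
constraint, and then $\Umc_\Amc$ is a model of $\Amc$ and $\Omc$.
\item Every homomorphism from $\Amc$ to a model of $\Omc$ extends to
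$\Umc_\Amc$. Thus, if $\Amc$ is satisfiable, then $(\Amc,a)\models q$ iff $a$
is an answer to $q$ in $\Umc_\Amc$.
\end{itemize}

\paragraph{Learning.}
The learner knows $\Omc$, and the oracle holds a satisfiable target ELIQ $q_T$
that uses only symbols from $\Omc$. A membership query is a data example $E$,
and the reply says whether $E\models q_T$. An equivalence query is a CQ $h$,
and the reply is ``yes'' if $h$ and $q_T$ agree on all data examples, and a
data example on which they disagree otherwise. We refer to both kinds as
\emph{questions}. A run ends when an equivalence query is answered ``yes''.
\emph{Polynomial time learnability} means that, at every moment, the time used
is polynomial in the sizes of $q_T$, $\Omc$, and the largest counterexample
received so far. \emph{Polynomial query learnability} is weaker and bounds only
the total size of the questions in this way.

We use an adversary argument in the style of \cite{Ang88}. A \emph{strategy}
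assigns ``yes'' or ``no'' to every membership query and a data example to every
equivalence query.

\begin{lemma}\label{lem:adv}
Consider a finite non-empty family of targets and a strategy whose reply to any
question of size $\ell$ is incorrect for at most a fraction $\ell/2^n$ of the
family. Then for every learner there is a target in the family for which the
replies of the strategy are correct until the total size of the questions
reaches $2^n$.
\end{lemma}
\begin{proof}
Run the learner against the strategy, which never ends the run, and stop just
before the total size reaches $2^n$. By the union bound, the replies given are
all correct for some target.
\end{proof}

\section{Hiding Disjunctions in \DLF}\label{sec:hide}

We define the ontology $\OF$ and show that it lets ELIQs simulate disjunction.
Write
\[
{\downarrow}C=\exists r_0.C\sqcap\exists r_1.C,\qquad
{\uparrow}C=\exists r_0^-.C\sqcap\exists r_1^-.C,\qquad
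\dt{R}C=\exists R.\exists R^-.C .
\]
We call $\dt R$ a \emph{detour}. It may return to its starting point or end at
another element. The ontology $\OF$ consists of the following statements, where
\eqref{ax:M} is present for both signs:
\begin{gather}
\func(r_0),\quad\func(r_1),\quad\func(r_0^-),\quad\func(r_1^-),\quad
X_0\sqcap X_1\sqsubseteq\bot \label{ax:func}
\end{gather}
\vspace{-2em}
\begin{align}
N&\sqsubseteq\exists r_0.(N\sqcap X_0)\sqcap\exists r_1.(N\sqcap X_1)
 \label{ax:tree}\\
N&\sqsubseteq\exists u_0\sqcap\exists u_1\sqcap\dt t\dt{u_0}D\sqcap
 \dt t\dt{u_1}D \label{ax:or}\\
D&\sqsubseteq H_+\sqcap\exists t\sqcap\exists u_0\sqcap\exists u_1
 \label{ax:D}\\
H_+&\sqsubseteq{\uparrow}H_+\sqcap\exists p.L \label{ax:Hp}\\
L&\sqsubseteq Y_0\sqcap Y_1\sqcap A\sqcap\exists p.L \label{ax:L}\\
N&\sqsubseteq\exists v\sqcap\exists v' \label{ax:v}\\
M_\pm&\sqsubseteq{\downarrow}M_\pm\sqcap{\uparrow}M_\pm\sqcap
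 \dt v(H_\pm\sqcap\dt{v'}D) \label{ax:M}\\
H_-&\sqsubseteq{\uparrow}H_-\sqcap F \label{ax:Hm}\\
F&\sqsubseteq\exists p.(F\sqcap Y_0\sqcap Y_1)\sqcap
 \exists p.(A\sqcap\exists p.L). \label{ax:F}
\end{align}
Statements \eqref{ax:func}--\eqref{ax:L} provide disjunction, and
\eqref{ax:v}--\eqref{ax:F} serve to keep counterexamples small in
Section~\ref{sec:main}. Our lower bounds are not caused by the cost of
reasoning.

\begin{lemma}\label{lem:eval}
Under $\OF$, ABox satisfiability and ELIQ evaluation are decidable in time
polynomial in the size of the ABox and the query.
\end{lemma}

For a word $w=b_1\cdots b_n$ over $\{0,1\}$, let
$\exists w.C=\exists r_{b_1}\cdots\exists r_{b_n}.C$ and
$\exists w^-.C=\exists r_{b_n}^-\cdots\exists r_{b_1}^-.C$. A \emph{test} is a
concept $\exists p.C$ with $C$ built from $Y_0,Y_1,A$ using $\sqcap$ and
$\exists p$. By \eqref{ax:Hp} and \eqref{ax:L}, $H_+$ implies every test. A
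\emph{formula} is a combination of tests using $\wedge$ and $\vee$. We write
$E\models\varphi$ if $\varphi$ is true when exactly the tests $T$ with
$E\models T$ are set to true. For a word $w$, define the ELIQ $\varphi^w$ by
\begin{align*}
T^w&=\exists w^-.T,\\
(\varphi_0\wedge\varphi_1)^w&=\varphi_0^w\sqcap\varphi_1^w,\\
(\varphi_0\vee\varphi_1)^w&=\exists t.\big(\exists t^-.\dt{u_0}\varphi_0^w
 \sqcap\exists t^-.\dt{u_1}\varphi_1^w\big).
\end{align*}
If $N(a)\in\Umc_\Amc$, then by \eqref{ax:func} and \eqref{ax:tree} exactly one
element is reached from $a$ along $r_{b_1},\dots,r_{b_n}$. We denote it by
$a\cdot w$. It is again in $N$.

\begin{lemma}\label{lem:hide}
Let $E=(\Amc,a)$ with $\Amc$ satisfiable and $E\models N$. For all formulas
$\varphi$ and words $w$:
\begin{enumerate}
\item $\OF\models D\sqsubseteq\varphi^w$;
\item if $E\models\varphi$, then $a\cdot w$ satisfies $\varphi^w$ in
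$\Umc_\Amc$;
\item if $a\cdot w$ is fresh, then the converse of Point~2 holds.
\end{enumerate}
Moreover, for every $n$, the element $a\cdot w$ is fresh for all but at most
$|\ind(\Amc)|$ words $w\in\{0,1\}^n$.
\end{lemma}

\begin{exmp}
Let $\varphi=\exists p.Y_0\vee\exists p.Y_1$ and
$q_w=N\sqcap\exists w.\varphi^w$ for $w\in\{0,1\}^2$. All four queries return
$a$ on $\{N(a),p(a,b),Y_0(b)\}$ and on $\{N(a),p(a,b),Y_1(b)\}$, and none does
on $\{N(a),p(a,b)\}$. To tell them apart, an ABox has to spell out a word. On
\[
\{N(a),\ r_0(a,a_1),\ r_1(a_1,a_2),\ t(a_2,c),\ t(d,c),\ D(d)\},
\]
only $q_{01}$ returns $a$.
\end{exmp}

\section{Learning ELIQs under \DLF{} Ontologies}\label{sec:main}

We now state and prove our main result.

\begin{theorem}\label{thm:main}
ELIQs are not polynomial query learnable under the fixed \DLF{} ontology $\OF$
using membership queries and equivalence queries with CQ hypotheses.

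More precisely, for every learner and every $n\ge1$ there are a target of size
$O(n^2)$ and a truthful oracle such that the total size of the questions
reaches $2^n$, and all counterexamples returned until then have $O(n^2)$
assertions.
\end{theorem}

The targets $N\sqcap\exists w.\varphi^w$ are not enough for this. A learner
could propose the same query with a much longer word in place of $w$. The
oracle would have to give away information about $w$ or return a large
counterexample, and a large counterexample entitles the learner to ask larger
questions. We therefore need targets whose common behavior is not expressible
by any hypothesis. To this end, we add a second secret word.

Fix $n\ge1$ and let
\[
\pth(C_1,\dots,C_n)=\exists p.(C_1\sqcap\exists p.(C_2\sqcap\cdots\sqcap
\exists p.(C_n\sqcap A)\cdots)).
\]
For $y\in\{0,1\}^n$, let $Q_y=\pth(Y_{y_1},\dots,Y_{y_n})$. For $1\le i\le n$
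and $b\in\{0,1\}$, let $T_{i,b}=\pth(C_1,\dots,C_n)$, where $C_i=Y_b$ and
$C_j=Y_0\sqcap Y_1$ for $j\ne i$. Put
\[
\varphi_n=\bigwedge_{i=1}^n(T_{i,0}\vee T_{i,1}).
\]
The test $T_{i,b}$ implies $Q_y$ whenever $y_i=b$. Consequently,
\begin{equation}\label{eq:one}
\text{if }E\models\varphi_n\text{, then }E\models Q_y
\text{ for all but at most one }y. \tag{$*$}
\end{equation}
The targets are the following ELIQs of size $O(n^2)$, for $w,y\in\{0,1\}^n$:
\[
q_{w,y}=N\sqcap\exists w.\dt v\big(\exists w^-.Q_y\sqcap
\dt{v'}\varphi_n^w\big).
\]

\begin{lemma}\label{lem:target}
Let $E=(\Amc,a)$ with $\Amc$ satisfiable and $E\models N$. If $E\models M_+$ or
$E\models Q_y\wedge\varphi_n$, then $E\models q_{w,y}$. If $a\cdot w$ is fresh,
then the converse holds.
\end{lemma}

The oracle uses three kinds of counterexamples. For $z\in\{0,1\}^n$, let $E_z$
be $N\sqcap\bigsqcap_i T_{i,1-z_i}$, viewed as an ABox with root $a$ and $n$
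disjoint $p$-paths below it. Further, let
\[
E_+=(\{N(a),M_+(a)\},a),\qquad
E_-=(\{N(a),M_-(a),N(a'),M_+(a')\},a).
\]
All these ABoxes are satisfiable, and in all of them every $a\cdot w$ with
$|w|=n$ is fresh. By Lemma~\ref{lem:target}, $E_+$ satisfies all targets, $E_z$
satisfies all $q_{w,y}$ with $y\ne z$, and $E_-$ satisfies no target. The key
property is that no CQ, however large, agrees with the majority of the targets
on all of these examples.

\begin{lemma}\label{lem:key}
If $h$ is a CQ with $E_+\models h$ and $E_z\models h$ for all
$z\in\{0,1\}^n$, then $E_-\models h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give a strategy for the family $(q_{w,y})$ to which Lemma~\ref{lem:adv}
applies. On a membership query $E=(\Amc,a)$, use the first case that applies.
\begin{enumerate}
\item If $\Amc$ is unsatisfiable, reply ``yes''. This is correct for all
targets.
\item If $E\not\models N$, reply ``no''. This is correct for all targets.
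\item If $E\models M_+$ or $E\models\varphi_n$, reply ``yes''. By
Lemma~\ref{lem:target} and \eqref{eq:one}, this is incorrect for at most one
value of $y$.
\item Otherwise reply ``no''. By Lemmas~\ref{lem:hide} and~\ref{lem:target},
this is incorrect for at most $|\ind(\Amc)|$ values of $w$.
\end{enumerate}
On an equivalence query $h$, return $E_+$ if $E_+\not\models h$. Otherwise,
return some $E_z$ with $E_z\not\models h$ if there is one. In the remaining
case return $E_-$, which satisfies $h$ by Lemma~\ref{lem:key}. The first and
third reply are correct for all targets, and the second is correct unless
$y=z$. All three examples have $O(n^2)$ assertions.
\end{proof}

A seed query does not help the learner, since $N\sqcap M_+$ is contained in all
targets and may be given to it in advance.

\section{Learning with Arbitrary Hypotheses}\label{sec:crypto}

Theorem~\ref{thm:main} exploits that hypotheses are CQs. We next show that,
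under a standard cryptographic assumption, polynomial time learning fails for
every hypothesis language in which hypotheses can be evaluated on data examples
in polynomial time. By Lemma~\ref{lem:eval}, these languages include ELIQs and
their Boolean combinations.

A keyed family of functions $f_k\colon\{0,1\}^n\to\{0,1\}$ is
\emph{pseudorandom} if no probabilistic polynomial time algorithm with oracle
access distinguishes $f_k$, for a random key $k$, from a uniformly random
function with non-negligible advantage. We assume that there is such a family
in which every $f_k$ has a Boolean formula of size polynomial in $n$. This
follows, for instance, from the decisional Diffie--Hellman assumption
\cite{NR04}.

For $z\in\{0,1\}^n$, let
\[
S_z=(\{N(a_0)\}\cup\{p(a_{i-1},a_i),Y_{z_i}(a_i)\mid1\le i\le n\},\ a_0).
\]
A \emph{weak predictor} is a probabilistic algorithm that is given $n$ and a
bound $m$ on the size of $q_T$ and runs in time polynomial in $n+m$. It first
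asks membership queries. It then receives a uniformly random $z$ and guesses
whether $S_z\models q_T$. For all large $n$ and all targets, the guess must be
right with probability at least $\frac12+1/\mathrm{poly}(n+m)$.

\begin{theorem}\label{thm:crypto}
Assume that there are pseudorandom functions with polynomial size formulas.
Then, under $\OF$,
\begin{enumerate}
\item there is no weak predictor for ELIQs, and
\item ELIQs are not polynomial time learnable using membership and equivalence
queries, for any hypothesis language that admits polynomial time evaluation.
\end{enumerate}
\end{theorem}

The proof uses targets $N\sqcap\exists w.\varphi^w$ in which $\varphi$ is a
monotone encoding of $f_k$. By Lemma~\ref{lem:hide}, a membership query then
almost never reveals more than one value of $f_k$.

\section{Combining Role Inclusions and Functional Roles}\label{sec:dla}

The ontology $\OF$ passes concept names along ABox edges, by means of qualified
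existential restrictions on functional roles. The logic \DLA{} forbids this, as
well as proper subroles of functional roles, and thereby guarantees first-order
rewritability \cite{Pog08}. Disjunctions can be hidden nevertheless. Let $\OA$
consist of the following statements, for $b\in\{0,1\}$ and distinct
$j,k\in\{0,1,2\}$:
\[
\begin{array}{llll}
\func(r_b^-) & N\sqsubseteq\exists r_b & \exists r_b^-\sqsubseteq N &
 r_b\sqsubseteq s\\[2pt]
N\sqsubseteq\exists u & u\sqsubseteq s & u^-\sqsubseteq s\\[2pt]
N\sqsubseteq\exists t_j & t_j\sqsubseteq t & t_j^-\sqsubseteq c_j\\[2pt]
\exists t_j^-\sqsubseteq\exists d_k\quad & d_k\sqsubseteq c_k\quad &
 \exists d_k^-\sqsubseteq D\quad\\[2pt]
D\sqsubseteq N & D\sqsubseteq B_b & D\sqsubseteq\exists r_b^-.
\end{array}
\]
This is a \DLA{} ontology with only basic concepts and no disjointness
constraints.

\begin{theorem}\label{thm:dla}
Under $\OA$, for every learner with membership queries and CQ hypotheses and
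every $n\ge1$, there are a target ELIQ of size $O(n)$ and a truthful oracle
such that the total size of the questions reaches $2^n$. Until then, each
counterexample is of size linear in the hypothesis that it refutes. Hence ELIQs
are not polynomial query learnable under $\OA$ by a learner whose hypotheses
are of size polynomial in the target.
\end{theorem}

The proviso on hypotheses makes this conclusion weaker than that of
Theorem~\ref{thm:main}. It leaves room for a learner that forces
superpolynomially large counterexamples and charges its exponential cost to
them.

Let $m=2n$. A \emph{key} is one of the $2^n$ words $w\in\{0,1\}^m$ that have
$0$ in all odd positions, and $\widehat w=w\,1\,0^{m-1}$. Put $T_0=B_0$,
$T_1=B_1$, and $T_2=\exists s^m.(\exists r_0^-\sqcap\exists r_1^-)$, where
$\exists s^m$ stands for $m$ nested restrictions. The targets are
\[
q_w=N\sqcap\exists\widehat w.\exists t.\bigsqcap_{j=0}^2
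\exists c_j.\exists s^{2m}.\exists\widehat w^-.T_j .
\]
The steps along $s$ allow a match either to wait at an element or to descend
from an element of $D$. The suffix of $\widehat w$ prevents unintended
descents, and $T_2$ takes over the task of the disjointness constraint. Call
$E=(\Amc,a)$ \emph{good} if $E\models N\sqcap T_j$ for some $j$. This includes
the case that $\Amc$ is unsatisfiable.

\begin{lemma}\label{lem:dla}
If $E=(\Amc,a)$ is good, then $E\models q_w$ for all keys $w$. Otherwise,
$E\models q_w$ for at most $|\ind(\Amc)|$ keys.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dla}]
We again use Lemma~\ref{lem:adv}. Reply ``yes'' to a membership query iff it is
good. For an equivalence query $h$, consider the good examples
$G_b=(\{N(a),B_b(a)\},a)$, $b\in\{0,1\}$. If $G_b\not\models h$ for some $b$,
return $G_b$.

Otherwise, view $h$ as a data example and exhaustively identify individuals
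that are $r_b$-predecessors of the same individual, for the same $b$. The
result $E_h$ satisfies the functionality assertions, and $E_h\models h$.
Homomorphisms from $h$ to models of $\OA$ factor through $E_h$. Thus every ELIQ
that holds on $E_h$ holds on $G_0$ and on $G_1$. But
$G_b\not\models T_{1-b}$. Also $G_b\not\models T_2$, since no element reachable
from $a$ along $s$ has both an $r_0$- and an $r_1$-predecessor. So $E_h$ is not
good, and we return it. By Lemma~\ref{lem:dla}, the reply to any question of
size $\ell$ is incorrect for at most $\ell$ keys.
\end{proof}

We finally consider proper subroles of functional roles. They destroy
polynomial frontiers even in the absence of CIs, so no restriction on
existential restrictions can compensate for them.

\begin{theorem}\label{thm:sub}
For every $n\ge1$ there are an ontology that consists of $2n+1$ RIs and
functionality assertions and a satisfiable ELIQ with $n+1$ role atoms all of
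whose frontiers have at least $2^{n-1}-1$ members.
\end{theorem}

\section{Outlook}

Our results show that the restriction on \DLF{} in \cite{FJL22a} cannot simply
be traded for equivalence queries. Three questions remain. First, our
constructions use qualified existential restrictions or role inclusions, and
so they say nothing about \DLF{} ontologies that contain only basic concepts.
Second, we do not know whether the proviso on hypotheses in
Theorem~\ref{thm:dla} can be removed. Third, for targets of size $\ell$,
Theorem~\ref{thm:main} gives the bound $2^{\Omega(\sqrt\ell)}$, whereas trying
all ELIQs in order of size costs $2^{O(\ell)}$. It would be interesting to
close this gap while keeping counterexamples small.

\appendix

\section{Proofs for Section~\ref{sec:hide}}

An \emph{$r$-edge} is an $r_0$- or $r_1$-edge, and likewise for successors and
predecessors. In $\OF$, all CIs have a concept name on the left-hand side, and
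only $r_0,r_1$ and their inverses are functional. In the construction of
$\Umc_\Amc$, concept names are therefore passed between existing elements only
along $r$-edges. We use two consequences.
\begin{itemize}
\item[(a)] A fresh element that is created without a concept name never
receives one. It has only the edges prescribed by the concept for which it was
created.
\item[(b)] If $a\cdot w$ is fresh, then it is joined to its parent by an
$r$-edge and is not in $D$. Its edges for $t,u_0,u_1,v,v'$ are those generated
at it by \eqref{ax:or}, \eqref{ax:v}, and possibly \eqref{ax:M}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
We first check that $\Amc$ satisfies the functionality assertions. Along
$r$-edges, the names $N,X_b$ are passed forwards by elements of $N$, the names
$H_\pm$ backwards, and the names $M_\pm$ in both directions. An induction on
the construction of $\Umc_\Amc$ shows the following for every fresh element
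$x$:
\begin{itemize}
\item if $x$ is in $N$, then it is an $r$-successor of its parent;
\item if $x$ is in $H_\pm$, then it is not an $r$-successor of its parent;
\item if $x$ is in $M_\pm$, then so is its parent.
\end{itemize}
So no fresh element passes a new name to its parent. The names of the
individuals can thus be computed by propagation inside $\Amc$. Every element
has $O(1)$ children, which can be generated on demand together with their
names. A fresh element is in $X_b$ only if it is the $r_b$-successor of its
parent. Hence only individuals can violate $X_0\sqcap X_1\sqsubseteq\bot$, and
satisfiability is decidable in polynomial time.

Call an edge \emph{ordinary} if it joins two fresh elements and is an $r$-edge,
a $p$-edge with both ends in $L$, or a $p$-edge with both ends in $F$. All
other edges are \emph{special}. For every role $R$, each element has at most
one $R$-successor via ordinary edges. Moreover, the tree path from an
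individual to a fresh element has at most six special edges. Indeed, apart from
its first edge, it either uses four to reach $D$ by \eqref{ax:or} or
\eqref{ax:M} and at most one afterwards, or it uses at most two to reach
$H_\pm$ and at most two special $p$-edges.

\smallskip\noindent\emph{Claim.} For all roles $R_1,\dots,R_\ell$, $\ell\ge1$,
the walks from an individual $a$ with label $R_1\cdots R_\ell$ end in only
$O(|\ind(\Amc)|\cdot\ell^6)$ different elements.

\smallskip
Consider such a walk that ends in a fresh element $x$ below the individual $c$.
Let $e_1,\dots,e_k$, $k\le6$, be the special edges on the tree path from $c$ to
$x$. Let $i_1<\dots<i_k$ be the last steps at which the walk traverses them,
and let $i_{k+1}=\ell+1$. Strictly between steps $i_j$ and $i_{j+1}$, the walk
stays in the tree below $e_j$. It leads from the lower end of $e_j$ to the
upper end of $e_{j+1}$, or to $x$ if $j=k$. The simple path between these two
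elements is obtained from this part of the walk by removing backtracking. It
consists of ordinary edges, so its label has no factor $RR^-$. Its label is
therefore the unique result of exhaustively cancelling such factors in
$R_{i_j+1}\cdots R_{i_{j+1}-1}$. The label and the starting point determine the
path. Hence $x$ is determined by $c$, the numbers $i_j$, and one of $O(1)$
choices for each $e_j$. This proves the claim.

Given an ELIQ $q$, compute top-down for each variable the elements reachable
from $a$ along the roles that lead from $x_0$ to that variable. By the claim,
these sets have polynomial size. Every match of $q$ takes its values in them,
so the usual bottom-up algorithm for tree-shaped queries decides in polynomial
time whether there is a match.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Points~1--3 are proved by induction on $\varphi$. Conjunctions are immediate in
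each case. Let $e=a\cdot w$.

For Point~1, \eqref{ax:D} and \eqref{ax:Hp} yield
$D\sqsubseteq\exists w^-.H_+$, which settles tests. An element of $D$ has a
$t$-, a $u_0$-, and a $u_1$-successor. If it satisfies $\varphi_0^w$ and
$\varphi_1^w$, then it satisfies $(\varphi_0\vee\varphi_1)^w$, by returning to
itself from each of these successors.

For Point~2, tests are clear. Assume that $e$ satisfies $\varphi_b^w$ for some
$b\in\{0,1\}$. Let $g$ be the $t$-successor of $e$ generated by the conjunct
$\dt t\dt{u_{1-b}}D$ of \eqref{ax:or}. Then $g$ satisfies
$\exists t^-.\dt{u_{1-b}}\varphi_{1-b}^w$ by Point~1. It also satisfies
$\exists t^-.\dt{u_b}\varphi_b^w$, as witnessed by $e$ and a $u_b$-successor of
$e$.

For Point~3, let $e$ be fresh. If $e$ satisfies $\exists w^-.T$, then $a$
satisfies $T$, since $r_0^-$ and $r_1^-$ are functional. Now let a
$t$-successor $g$ witness that $e$ satisfies $(\varphi_0\vee\varphi_1)^w$.
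By~(b), $g$ was generated by $\dt t\dt{u_{1-b}}D$ for some $b$. By~(a), $g$ has
only one $t$-predecessor other than $e$, and that element has no
$u_b$-successor. So $e$ itself satisfies $\dt{u_b}\varphi_b^w$. Its only
$u_b$-successor is a leaf, and thus $e$ satisfies $\varphi_b^w$. By the
induction hypothesis, $E\models\varphi_b$.

For the last statement, it suffices to show that $w\mapsto a\cdot w$ is
injective on $\{0,1\}^n$. Suppose that $a\cdot w=a\cdot w'$, and let $i$ be the
last position in which $w$ and $w'$ differ. Since $r_0^-$ and $r_1^-$ are
functional, the prefixes of length $i$ also lead to the same element. By
\eqref{ax:tree} and the functionality of $r_0$ and $r_1$, this element is in
$X_0$ and in $X_1$. This contradicts the satisfiability of $\Amc$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We first describe the tree that \eqref{ax:F} and \eqref{ax:L} generate below an
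element of $F$. It has one infinite $p$-branch without $A$. In addition, for
every $i\ge1$ it has an infinite $p$-branch \emph{with gap $i$}. On that
branch, the elements at all depths $j\ge1$ with $j\ne i$ are in $Y_0$ and
$Y_1$, the element at depth $i$ is in neither, and the elements in $A$ are
those at depths $j\ge i$. There are no other branches. In particular, no $Q_y$
has a match at the root of this tree.

\begin{proof}[Proof of Lemma~\ref{lem:target}]
Let $e=a\cdot w$. By \eqref{ax:func} and \eqref{ax:M}, $a$ is in $M_+$ iff $e$
is. If $e$ is in $M_+$, then $\dt v$ leads from $e$ to an element of
$H_+\sqcap\dt{v'}D$. This element satisfies $\exists w^-.Q_y$ since $Q_y$ is a
test, and it satisfies $\dt{v'}\varphi_n^w$ by Point~1 of
Lemma~\ref{lem:hide}. If $E\models Q_y\wedge\varphi_n$, then we let both
detours return to $e$, using \eqref{ax:v}, and apply Point~2.

Conversely, let $e$ be fresh, $E\models q_{w,y}$, and $E\not\models M_+$. Then
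$e$ is not in $M_+$. By (a) and (b), the detour $\dt v$ ends at $e$ or at an
element $d$ of $H_-$ generated at $e$ by \eqref{ax:M}. The element $d$ and its
iterated $r$-predecessors carry only the names $H_-$ and $F$, so none of them
satisfies $Q_y$. Thus the detour ends at $e$, and functionality gives
$E\models Q_y$. The only $v'$-successor of $e$ is a leaf, so $e$ satisfies
$\varphi_n^w$. Point~3 of Lemma~\ref{lem:hide} gives $E\models\varphi_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\Umc_+$ and $\Umc_z$ be the universal models of $E_+$ and $E_z$. The
universal model of $E_-$ is the disjoint union of the component $\Umc_-$ of $a$
and a copy of $\Umc_+$. All components of $h$ that do not contain $x_0$ can be
mapped to that copy, so we may assume that $h$ is connected. Fix homomorphisms
$g\colon h\to\Umc_+$ and $g_z\colon h\to\Umc_z$ that map $x_0$ to $a$. We turn
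$g$ into a homomorphism to $\Umc_-$.

\smallskip\noindent\emph{The models.}
For every element $e$ of $M_+$ in $\Umc_+$, let $d_e$ be the element at the end
of the detour $\dt v$ generated at $e$ by \eqref{ax:M}. The \emph{region} of
$e$ is the set of elements connected to $d_e$ by $r$- and $p$-edges. It
contains $d_e$ and its iterated $r$-predecessors. These carry only the name
$H_+$, and we give them \emph{level}~$0$. Below each of them, the region
contains an infinite $p$-path whose elements carry $L,Y_0,Y_1,A$ and have
levels $1,2,\dots$. The only edges that leave the region are a $v$-edge and a
$v'$-edge that start at $d_e$. The model $\Umc_-$ is obtained from $\Umc_+$ by
renaming $M_+$ to $M_-$ and changing every region as follows: each element of
level~$0$ carries $H_-$ and $F$ instead of $H_+$, and its $p$-path is replaced
by the tree described above.

In $\Umc_z$, the names $M_\pm$ are empty, so $h$ does not use them. Only the
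elements $a\cdot w$, $w\in\{0,1\}^*$, have outgoing $v$- or $v'$-edges. Let
$P_z$ consist of these elements, at level~$0$, and of the individuals on the
$n$ paths of $E_z$, at levels $1,\dots,n$. No $r$- or $p$-edge joins $P_z$ to
its complement. No element of $P_z$ is in $H_+$ or $L$, and only those of level
$n$ are in $A$.

\smallskip\noindent\emph{Variables mapped to a region.}
Restrict $h$ to the variables that $g$ maps to the region of some $e$, and let
$Z$ be a connected component of the restriction. Its role atoms use only
$r_0,r_1,p$. Since $h$ is connected and $a$ is in no region, some variable $x$
of $Z$ shares an atom with a variable that is mapped outside the region. Then
$g(x)=d_e$, and $x$ has an outgoing $v$- or $v'$-atom. Hence, for every $z$,
the element $g_z(x)$ has level~$0$ in $P_z$, and $g_z$ maps all of $Z$ to
$P_z$. Both in the region and in $P_z$, $r$-edges preserve the level and
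$p$-edges increase it by one. So every variable of $Z$ has the same level under
$g$ and under all $g_z$. It follows that levels in $Z$ are at most $n$, that
concept atoms of $Z$ occur only at positive levels and use only $Y_0,Y_1,A$,
and that $A$ occurs only at level $n$.

Let $Z'$ be a connected component of the restriction of $Z$ to positive levels.

\smallskip\noindent\emph{Claim.} There is an $i\in\{1,\dots,n\}$ such that $Z'$
has no $Y_0$-atom and no $Y_1$-atom at level $i$.

\smallskip
Otherwise, choose $z\in\{0,1\}^n$ such that $Z'$ has a $Y_{z_i}$-atom at level
$i$, for every $i$. Being connected, $Z'$ is mapped by $g_z$ into a single one
of the $n$ paths of $E_z$, say the one for $T_{i,1-z_i}$. But the element of
level $i$ on this path is not in $Y_{z_i}$. This contradiction proves the
claim.

\smallskip\noindent\emph{The new homomorphism.}
The map $g$ sends $Z'$ into the $p$-path below a single element $c$ of
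level~$0$. In $\Umc_-$, we instead map $Z'$ level by level to the branch below
$c$ with gap $i$, where $i$ is as in the claim. This satisfies all $Y_b$-atoms
of $Z'$, and it satisfies the $A$-atoms because $n\ge i$. The $p$-atoms inside
$Z'$ are preserved. Every other atom that involves $Z'$ is a $p$-atom from a
variable mapped to $c$ to a variable of level~$1$, and it is preserved as well.
Do this for all $Z$ and $Z'$, and keep $g$ on the remaining variables. As $h$
does not use $M_+$ and has no concept atoms on variables mapped to level~$0$ of
a region, the result is a homomorphism to $\Umc_-$ that maps $x_0$ to $a$.
\end{proof}

\section{Proofs for Section~\ref{sec:crypto}}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
We begin with Point~1. Consider the tests $P_{i,b}=\exists p^i.Y_b$. Take a
polynomial size formula for $f_k$ in negation normal form, and let $\psi_k$ be
the result of replacing each literal ``$z_i=b$'' by $P_{i,b}$. Put
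\[
\chi_k=\bigwedge_{i=1}^n(P_{i,0}\vee P_{i,1})\wedge
\Big(\psi_k\vee\bigvee_{i=1}^n(P_{i,0}\wedge P_{i,1})\Big).
\]
If a data example satisfies neither test of some pair $P_{i,0},P_{i,1}$, then
$\chi_k$ is false on it. Otherwise, if it satisfies both tests of some pair,
then $\chi_k$ is true. In the remaining case, the satisfied tests spell a word
$z$, and $\chi_k$ has value $f_k(z)$. By Lemma~\ref{lem:eval}, we can thus
decide $E\models\chi_k$ in polynomial time with at most one call to $f_k$.

For $w\in\{0,1\}^n$, the target $N\sqcap\exists w.\chi_k^w$ is satisfiable and
has size at most $m(n)$, for a polynomial $m$. By Lemma~\ref{lem:hide}, it
holds on $S_z$ iff $f_k(z)=1$.

Suppose that there is a weak predictor. Given oracle access to a function $f$,
run the predictor on $n$ and $m(n)$. Answer a membership query $E$ with ``yes''
iff its ABox is unsatisfiable, or $E\models N$ and the above procedure accepts
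$E$ when it calls $f$ in place of $f_k$. Then supply a random $z$, and accept
iff the guess equals $f(z)$.

If $f$ is uniformly random, then $z$ is among the points queried before with
probability at most $\mathrm{poly}(n)/2^n$. So we accept with probability at
most $\frac12+\mathrm{poly}(n)/2^n$.

Now let $f=f_k$. The simulation does not depend on $w$. For fixed $k$ and fixed
random bits, Lemma~\ref{lem:hide} shows that all its replies are correct for
the target $N\sqcap\exists w.\chi_k^w$, except for polynomially many $w$. For a
uniformly random $w$, it therefore coincides with a real run on that target
with probability at least $1-\mathrm{poly}(n)/2^n$. So we accept with
probability at least $\frac12+1/\mathrm{poly}(n)-\mathrm{poly}(n)/2^n$. This
contradicts pseudorandomness.

Point~2 follows by the standard simulation of equivalence queries \cite{Ang88}.
Given a polynomial time learner, handle each hypothesis by drawing $n+m$ random
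examples $S_z$ and labeling them through membership queries. If the hypothesis
errs on one of them, return that example. Otherwise, stop and use the
hypothesis to predict. All counterexamples have $O(n)$ assertions, so this
takes time polynomial in $n+m$. The probability of stopping with a hypothesis
that errs on more than a quarter of all $S_z$ is at most
$\mathrm{poly}(n+m)\cdot(3/4)^{n+m}$. We obtain a weak predictor, contrary to
Point~1.
\end{proof}

\section{Proofs for Section~\ref{sec:dla}}

\begin{proof}[Proof of Lemma~\ref{lem:dla}]
The lemma is trivial if $\Amc$ is unsatisfiable or $E\not\models N$. So assume
otherwise, and work in $\Umc_\Amc$. Every element of $N$ has a $u$-successor,
with $s$-edges in both directions. It can therefore \emph{wait}, that is,
return to itself in any even number of $s$-steps. In particular, every element
of $D$ satisfies $T_0$, $T_1$, and $T_2$.

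Suppose that $a$ satisfies $T_j$. Follow $\widehat w$ from $a$ to an element
$e$ of $N$, and let $g$ be a $t_j$-successor of $e$. Then $e$ is a
$c_j$-successor of $g$. Waiting at $e$ and climbing back to $a$ satisfies the
conjunct with index $j$. For $k\ne j$, the element $g$ has a $c_k$-successor
$d$ in $D$. Since $D\sqsubseteq N$ and $r_b\sqsubseteq s$, we can descend from
$d$ along $\widehat w$ in $2m$ steps of $s$ and climb back to $d$, which
satisfies $T_k$. Thus $E\models q_w$.

Now let $E$ not be good. Call a key \emph{present} if it labels a path of
$r_0$- and $r_1$-assertions in $\Amc$ that starts at $a$. Suppose that two such
paths for different keys have the same endpoint, and let $i$ be the last
position in which the keys differ. Then $i$ is even. Since $r_0^-$ and $r_1^-$
are functional, the paths meet after $i$ steps, in an individual with both an
$r_0$- and an $r_1$-predecessor. By first waiting at $a$ for $m-i$ steps, we
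obtain $E\models T_2$, a contradiction. So at most $|\ind(\Amc)|$ keys are
present. It remains to show that $E\not\models q_w$ if $w$ is not present.

Call a fresh element a \emph{tree node} if it was created as an $r$-successor.
A tree node carries only the name $N$, and its only $r$-predecessor is its
parent. Its $s$-successors are its two $r$-successors, which are tree nodes,
and a $u$-leaf. That leaf has no $r$-predecessor, and its only $s$-successor is
the tree node. Hence no tree node satisfies any $T_j$.

Assume that there is a match of $q_w$, and let $a=e_0,\dots,e_{2m}$ be the path
used for $\exists\widehat w$. As $w$ is not present, $e_i$ is a tree node for
all $i\ge m$. The match continues at a $t_j$-successor of $e_{2m}$, for some
$j$, whose only $c_j$-successor is $e_{2m}$. So $e_{2m}$ satisfies
$\exists s^{2m}.\exists\widehat w^-.T_j$. The $s$-steps cannot end in a
$u$-leaf. They thus end in a tree node $e_{2m+k}$, $k\ge0$, where
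$e_0,\dots,e_{2m+k}$ is an $r$-path whose label is $\widehat wx$ for a word $x$
of length $k$.

The first $m$ steps of $\exists\widehat w^-$ start at tree nodes, so they
follow this path backwards. Hence $\widehat wx$ ends in $1\,0^{m-1}$, and its
letter at position $m+k+1$ is $1$. Its letters at positions $m+2,\dots,2m$ are
$0$, so $k=0$ or $k\ge m$. If $k\ge m$, then all $2m$ steps follow the path and
end in the tree node $e_k$, which does not satisfy $T_j$. If $k=0$, then by
functionality they end in $a$, which does not satisfy $T_j$ because $E$ is not
good. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let
$\Omc=\{\func(r_i),\ r_i\sqsubseteq s\mid1\le i\le n\}\cup\{\func(s^-)\}$. For
non-empty $I\subseteq[n]=\{1,\dots,n\}$, put
\[
p_I=\exists r_{\min I}.\bigsqcap_{i\in I}\exists r_i^- .
\]
In a model of $\Omc$, every element has at most one $s$-predecessor. So $x$
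satisfies $p_I$ iff some element is an $r_i$-successor of $x$ for all $i\in I$.
In particular, $p_{[n]}$ is satisfiable. Since each $r_i$ is functional,
$p_I\sqcap p_J$ implies $p_{I\cup J}$ whenever $I\cap J\ne\emptyset$.

For every partition $\{I,J\}$ of $[n]$ into two non-empty blocks,
$p_I\sqcap p_J$ generalizes $p_{[n]}$. Strictness is witnessed by the ABox
$\{r_i(a,b)\mid i\in I\}\cup\{r_i(a,c)\mid i\in J\}$. A frontier of $p_{[n]}$
thus has a member that is contained in $p_I\sqcap p_J$. Given two different
partitions, some block of the first meets both blocks of the second. A query
that is contained in the generalizations for both partitions is therefore
contained in $p_{[n]}$, and cannot belong to a frontier. Hence the
$2^{n-1}-1$ partitions require pairwise different members.
\end{proof}

\end{document}
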